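# Sharp Noise Thresholds for the Search Problem in Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The search problem of Ray, Neeman, Sanghavi and Shakkottai asks for one component of a mixture, given a vector that singles it out. Their estimators converge at rate $n^{-1/2}$. However, they need all components to be linearly independent, and the error bound blows up as the unwanted components approach dependence. We determine when this sensitivity to the unwanted components can be removed.

Consider mixed linear regression with noise level $\sigma$ and any number of components. The rate $n^{-1/2}$ is attainable when the side information has margin above $2\sigma$, and unattainable below $2\sigma$. In the latter case we find the exact exponent, which is a harmonic measure. A second sharp threshold separates a regime where a linear-time algorithm has error $O(\sqrt{d/n})$ from one where the constant in front of $n^{-1/2}$ must be exponential in the dimension $d$. For subspace clustering, the rate $n^{-1/2}$ is lost when the affinity between the target and the other subspaces crosses $1-2\sigma^2$.

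## 1 Introduction

Someone who fits a mixture model often cares about only one of its populations. Ray et al. [2016] formalized this as the **search problem**. The learner receives unlabelled samples and a vector $v$ that is better aligned with the first component than with any other, and must estimate the first component alone.

Their guarantees still involve the whole mixture. The parameters $\mu_1,\dots,\mu_k$ must be linearly independent, and the bound for their whitening method contains the factor $\sigma_k(A)^{-5/2}$, where $A=\sum_i\alpha_i\mu_i\mu_i^T$. For example, the bound becomes useless if two unwanted components nearly coincide, however far both are from the target. This paper asks when one component can be found at rate $n^{-1/2}$ *uniformly over the number and conditioning of the others*.

One might expect the answer to be "never", since the components overlap and the unwanted ones form an infinite-dimensional nuisance. For Gaussian location mixtures this is known to be the case. We show that two other models of Ray et al. behave differently.

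**Main contributions:** In mixed linear regression, let $\Delta$ be the margin by which $\mu_1$ leads the other components along $v$. Let $\tau$ bound their distance from $\mu_1$ orthogonally to $v$. We prove that there are three regimes (Theorems 1, 4 and 5).

| Margin | Minimax error, with $k$ unrestricted |
|---|---|
| $\Delta>\sigma+\sqrt{\sigma^2+\tau^2}$ | $\Theta(\sqrt{d/n})$ for $n\ge d$, attained in time $O(nd)$ |
| $2\sigma<\Delta<\sigma+\sqrt{\sigma^2+\tau^2}$ | $O(n^{-1/2})$, with best possible constant $e^{\Theta(d)}$ |
| $\Delta<2\sigma$ | $n^{-\omega/2+o(1)}$ for fixed $d$, where $0<\omega<1$ |

Here $\omega$ is a harmonic measure in an explicit planar domain. The lower bounds hold for all estimators. The last one uses only $O(\log n)$ components, and it persists for linearly independent mixtures.

For subspace clustering we prove a similar threshold at affinity $1-2\sigma^2$ (Theorem 6). The constant $1/3$ in the side information condition of Ray et al. can be replaced by any constant below one, and its value does not affect the threshold.

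### 1.1 Related Work

**Mixtures of regressions:** Most algorithms learn the entire mixture, at a cost that depends on $k$. See Li and Liang [2018], Chen et al. [2020], Diakonikolas and Kane [2020], and the recent preprint [MLR 2027]. Kwon and Caramanis [2020] obtain a nearly parametric rate for well-initialized EM when all pairs of components are $\tilde\Omega(k)\sigma$ apart. List-decodable regression [Karmalkar et al. 2019] allows arbitrary unwanted data, but its error does not vanish as $n$ grows.

**One component among infinitely many:** The closest result is that of Nguyen et al. [2026]. For an isolated atom in a compactly supported Gaussian location mixture, they find the minimax rate $n^{-\Theta(1/\log\log n)}$ at fixed separation. Aragam and Tai [2022] proved a superpolynomial lower bound for separated nonparametric components, and Carpentier et al. [2021] treated one-sided contamination without a margin. To our knowledge, the thresholds and the exponent found here are new.

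**Random coefficients and tomography:** With $k$ unrestricted, mixed regression is a random coefficient model, whose link to the Radon transform is well known [Beran et al. 1996]. Rates for the density of the coefficients are given by Holzmann and Meister [2020] and Gaillac and Gautier [2019]. Our filter adapts an identity from tomography that relates line integrals to directional Hilbert transforms [Gelfand and Graev 1991, Noo et al. 2004]. Khan and Tamer [2010] showed in other models that tail conditions can decide whether inverse-density weighting attains the rate $n^{-1/2}$.

**Lower bounds by duality:** We use the duality between linear estimators and two-point lower bounds [Donoho and Liu 1991, Polyanskiy and Wu 2019]. Duality was combined with complex analysis for population recovery by Moitra and Saks [2013] and Polyanskiy et al. [2017]. The latter also found a transition from a parametric to a slower polynomial rate. The additional issue here is that the relevant complex domain depends on the tails of the mixture, and splits in two as the components separate.

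## 2 Basic Idea and Algorithm

We develop the ideas for mixed regression, and return to subspaces in Section 3.3.

**Setting:** We observe $n$ independent copies of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and $y=\langle x,\mu_i\rangle+\xi$. The noise is $\xi\sim\mathcal N(0,\sigma^2)$, and the hidden label equals $i$ with probability $\alpha_i$. The label, $x$ and $\xi$ are independent.

**Side information:** We are given a unit vector $v$. With $\Pi=I-vv^T$, we assume that
$$
\alpha_1\ge\alpha,\qquad \|\mu_1\|\le R,\qquad \Delta\le\langle\mu_1-\mu_i,v\rangle\le D,\qquad \|\Pi(\mu_1-\mu_i)\|\le\tau\quad(i\ne1).\tag{1}
$$
The parameters $0<\alpha<1$, $R>0$, $0<\Delta<D$, $\tau\ge0$ and $\sigma>0$ are fixed and known. The margin is additive, because any known vector can be subtracted from all the $\mu_i$.

**Search problem:** We study the minimax error
$$
\mathcal E(n,d)=\inf_{\hat\mu}\ \sup\ \mathbb E\|\hat\mu-\mu_1\|,
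$$
where the supremum is over all finite mixtures satisfying (1), with any $k\ge1$.

Constants $c,C>0$ may depend on the fixed parameters. They never depend on $n$ or $k$, and they depend on $d$ only where we say so. In the regression algorithms and proofs we rescale so that $\sigma=1$. We write $\varphi_s$ for the $\mathcal N(0,s^2)$ density, $\varphi=\varphi_1$, and $\mathbb E_i$ for expectation in component $i$.

### 2.1 General Procedure

Fix a centre $\bar\mu\in\mathbb R^d$, and put $X=\langle x,v\rangle$ and $Y=y-\langle x,\bar\mu\rangle$. In component $i$,
$$
Y=\theta_iX+s_iZ,\qquad \theta_i=\langle\mu_i-\bar\mu,v\rangle,\qquad s_i^2=1+\|\Pi(\mu_i-\bar\mu)\|^2,
$$
where $X$ and $Z$ are independent standard normals.

Let $g(X,Y)$ be a smooth function such that $|g|+\|\nabla g\|$ has a finite moment of some order $p>2$. Define
$$
a=\mathbb E[\partial_Yg],\qquad b=\mathbb E[xg-v\,\partial_Xg],\qquad w_i=\mathbb E_i[\partial_Yg].
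$$
Gaussian integration by parts gives $\mathbb E_i[xg]=v\,\mathbb E_i[\partial_Xg]+(\mu_i-\bar\mu)w_i$. Therefore
$$
a=\sum_i\alpha_iw_i,\qquad b=\sum_i\alpha_iw_i(\mu_i-\bar\mu).\tag{2}
$$
Let $\hat a,\hat b$ be the corresponding sample averages. Set $\operatorname{Ratio}(\bar\mu,g)=\bar\mu+\hat b/\hat a$, or $\bar\mu$ if $\hat a=0$. This estimates a weighted average of the $\mu_i$, and the aim is to put all the weight on $\mu_1$.

Polynomials do this approximately. The monic Hermite polynomials $H_j$ satisfy
$$
\mathbb E_i[H_j(X)Y^j]=j!\,\theta_i^j,\tag{3}
$$
so $g=H_q(X)Y^{q+1}/(q+1)!$ has weights $w_i=\theta_i^q$. This provides a rough first estimate.

#### 2.1.1 The Filter Method

We now construct a function whose weights vanish exactly outside a window of slopes. For $\beta>0$, let $G(X,Y)=\varphi_\beta(X)\varphi_\beta(Y)$ and
$$
h_\lambda(X,Y)=\int_0^\infty\frac{G(X-t,Y-\lambda t)-G(X+t,Y+\lambda t)}{t}\,dt,\qquad g_\lambda=\frac{h_\lambda-h_{-\lambda}}{\varphi(X)}.
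$$
Rotating coordinates gives the closed form
$$
h_\lambda=\varphi_\beta\Big(\frac{Y-\lambda X}{\sqrt{1+\lambda^2}}\Big)\,J\Big(\frac{X+\lambda Y}{\sqrt{1+\lambda^2}}\Big),\qquad J(u)=\int_0^\infty\sin(ut)\,e^{-\beta^2t^2/2}\,dt.\tag{4}
$$
Here $J$ is a rescaled Dawson function, and both $J$ and $J'$ are bounded. We count an evaluation of either as one operation.

---

**Algorithm 1: the filter method.**

**Input:** the samples, $v$, and constants $q,\lambda,\beta$ (chosen in Appendix A). **Output:** $\hat\mu$.

1. On half of the samples, compute $\tilde\mu=\operatorname{Ratio}\big(-(R+D)v,\ H_q(X)Y^{q+1}/(q+1)!\big)$.
2. On the other half, compute $\operatorname{Ratio}(\tilde\mu,g_\lambda)$.
3. Return the projection of the result onto the ball of radius $R$.

---

**Theorem 1.**

1. *If $\Delta>\sigma+\sqrt{\sigma^2+\tau^2}$, then Algorithm 1 uses $O(nd)$ operations, and $\mathbb E\|\hat\mu-\mu_1\|\le C\sqrt{d/n}$ for every mixture satisfying (1).*
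2. *If $\Delta>2\sigma$, then $\mathcal E(n,d)\le e^{Cd}/\sqrt n$.*

For $n\ge d$ the first bound is optimal up to a constant, since it is the classical minimax rate when $k=1$. The finite-sample analysis is in Appendix A. Here we show that the filter has no bias.

**Lemma 2.** *Let $Y=\theta X+sZ$ with $s>0$. If $\lambda>0$ and $|\theta|\ne\lambda$, then*
$$
\mathbb E[\partial_Yg_\lambda]=\frac{2}{s^2+\beta^2(1+\theta^2)}\,\mathbf 1\{|\theta|<\lambda\}.
$$

*Proof.* Put $V^2=s^2+\beta^2(1+\theta^2)$. For every real $t$, integration by parts and Gaussian convolution give
$$
\iint\partial_YG(X-t,Y-\lambda t)\,\varphi_s(Y-\theta X)\,dX\,dY=-\varphi_V'\big((\lambda-\theta)t\big).
$$
The density of $(X,Y)$ is $\varphi(X)\varphi_s(Y-\theta X)$. Hence
$$
\mathbb E\Big[\frac{\partial_Yh_\lambda}{\varphi(X)}\Big]=\frac2{V^2}\int_0^\infty(\lambda-\theta)\,\varphi_V\big((\lambda-\theta)t\big)\,dt=\frac{\operatorname{sign}(\lambda-\theta)}{V^2}.
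$$
To justify Fubini's theorem, note that for $t\le1$ the difference quotient has a Gaussian majorant in $(X,Y)$. For $t\ge1$, the absolute integral over $(X,Y)$ has Gaussian decay in $t$, because $\theta\ne\lambda$. Subtracting the same formula for $-\lambda$ proves the lemma. ∎

The threshold comes from the variance. The filter is concentrated near the lines $Y=\pm\lambda X$, along which it grows like $e^{X^2/2}$. On the line $Y=\lambda X$, the density decays like $\exp\{-\frac12X^2(1+(\theta-\lambda)^2/s^2)\}$. So this line contributes finite variance when $|\theta-\lambda|>s$. A line between the target and the other components thus needs clearance $1$ on one side and $\sqrt{1+\tau^2}$ on the other.

#### 2.1.2 The Hiding Method

For lower bounds, we move the target and conceal the move by reweighting the unwanted components.

Let $W\subset\mathbb C$ be a bounded connected open set containing $0$. Let $I\subset W$ be a compact real interval of positive length, with $0\notin I$. Write $\omega(W,I)$ for the probability that planar Brownian motion from $0$ leaves $W$ before hitting $I$. Then $0<\omega(W,I)<1$.

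We use the two-constants theorem [Ransford 1995]. It says that if $\psi$ is holomorphic, with $|\psi|\le M$ on $W$ and $|\psi|\le M'\le M$ on $I$, then $|\psi(z)|\le (M')^{1-\omega_z}M^{\omega_z}$. Here $\omega_z$ is the same probability for Brownian motion started at $z$.

**Lemma 3.** *Let $p_z$, $z\in W$, be functions on a Euclidean space that are holomorphic in $z$ and are probability densities for real $z$. Suppose that $f>0$ satisfies*
$$
\int\sup_{z\in W}|p_z|^2/f<\infty.\tag{5}
$$
*Fix $\omega'\in(\omega(W,I),1)$. For every $0<\epsilon\le1$ and $0\le t\le c\epsilon^{\omega'}$, there are probability measures $\nu_0,\nu_1$ on $I$, each with at most $C\log(2/\epsilon)$ atoms, such that*
$$
\int\frac1f\Big(\alpha(p_t-p_0)+\frac{1-\alpha}2(p_{\nu_1}-p_{\nu_0})\Big)^2\le\epsilon^2,\qquad\text{where } p_\nu=\int p_\theta\,d\nu(\theta).
$$

*Proof.* Take a real function $g$ with $\int g^2f\le1$. By (5), the function $\psi(z)=\int gp_z$ is holomorphic on $W$ and is bounded by a constant $M$ independent of $g$. Let $O=\max_I\psi-\min_I\psi$.

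By continuity, $\omega_z\le\omega'$ on a disc around $0$. On that disc, the two-constants theorem gives $|\psi-\min_I\psi|\le O^{1-\omega'}(2M)^{\omega'}$. Cauchy's estimate then gives $|\psi(t)-\psi(0)|\le Ct\,O^{1-\omega'}$. If $c$ is small enough, it follows that
$$
\alpha|\psi(t)-\psi(0)|\le\Big(\frac{1-\alpha}2\,O\Big)^{1-\omega'}\Big(\frac\epsilon4\Big)^{\omega'}\le\frac{1-\alpha}2\,O+\frac\epsilon4.
$$
The functions $\frac{1-\alpha}2(p_{\nu_0}-p_{\nu_1})$ form a convex subset of $L^2(1/f)$, and the supremum of their integrals against $g$ is $\frac{1-\alpha}2O$. By the separation theorem, $\alpha(p_t-p_0)$ is at distance at most $\epsilon/4$ from this set. Choose $\nu_0,\nu_1$ giving distance at most $\epsilon/2$.

It remains to reduce the number of atoms. By Bernstein's approximation theorem, each $\psi$ above is within $Ce^{-cN}$ on $I$ of a polynomial of degree $N$. By Carathéodory's theorem, each $\nu_j$ can be replaced by a probability measure with at most $N+1$ atoms and the same first $N$ moments. This changes $p_{\nu_j}$ by at most $Ce^{-cN}$ in $L^2(1/f)$. Take $N$ to be a large multiple of $\log(2/\epsilon)$. ∎

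We apply the lemma with $f=p_0+p_*$, where $p_*$ is a fixed mixture of unwanted components. The two hypotheses are
$$
f_0=\alpha p_0+\tfrac{1-\alpha}2(p_*+p_{\nu_0}),\qquad f_1=\alpha p_t+\tfrac{1-\alpha}2(p_*+p_{\nu_1}).\tag{6}
$$
Since $f_0\ge cf$, their squared Hellinger distance satisfies
$$
\mathsf H^2:=\int(\sqrt{f_1}-\sqrt{f_0})^2\le\int(f_1-f_0)^2/f_0\le C\epsilon^2.
$$
If $\mathsf H^2\le1/(4n)$, the $n$-sample laws are within $1/2$ in total variation. Le Cam's inequality then bounds the worst-case error below by a quarter of the distance between the two targets. Taking $\epsilon=c/\sqrt n$ gives the lower bound $cn^{-\omega'/2}$.

## 3 Specific Models

We now apply these ideas in three settings. In each, the hiding method works right up to the threshold at which an unbiased filter becomes available.

### 3.1 Mixed Regression in High Dimension

**The model:** We keep assumption (1) and let $d$ grow.

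**Theorem 4.** *If $\Delta<\sigma+\sqrt{\sigma^2+\tau^2}$, there are $c>0$ and $\gamma<1/2$ such that*
$$
\mathcal E(n,d)\ge cn^{-\gamma}\qquad\text{whenever } n\le ce^{cd}.
$$
*If also $\Delta>2\sigma$, then $\sup_n\sqrt n\,\mathcal E(n,d)=e^{\Theta(d)}$ as $d\to\infty$.*

The proof is in Appendix B.1.

**Remarks:** Below the margin required by Algorithm 1, no estimator has a guarantee of the form $\operatorname{poly}(d)/\sqrt n$. The reason is that components spread over many directions orthogonal to $v$ imitate additional noise of variance $\tau^2$. The imitation fails only on exponentially rare covariates.

### 3.2 Mixed Regression with a Small Margin

**The model:** We keep assumption (1), fix $d$, and suppose that $\Delta<2\sigma$.

**The domain:** Take $\sigma=1$. For a compact set $K\subset\mathbb R$, define
$$
\Lambda_K(z)=\min_{u\in\mathbb R}\Big[1+2\operatorname{Re}\big((u-z)^2\big)-\operatorname{dist}(u,K)^2\Big].\tag{7}
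$$
From now on let $S=[-D,-\Delta]$, $K=S\cup\{0\}$ and $\Omega=\{\Lambda_K>0\}$. Minimizing the piecewise quadratic in (7) gives $\Lambda_K(z)=1-2(\operatorname{Im}z)^2-\Phi(\operatorname{Re}z)$, where
$$
\Phi(r)=\begin{cases}\Delta^2/4-2(r+\Delta/2)^2&\text{if }|r+\Delta/2|\le\Delta/4,\\ 2\operatorname{dist}(r,K)^2&\text{otherwise.}\end{cases}
$$
Thus $\Omega$ has one lobe around the target and another around $S$. The lobes are joined by a neck exactly when $\Delta<2$. In that case $\Omega$ is a Jordan domain containing $[-D,0]$, and its closure is $\{\Lambda_K\ge0\}$.

**Theorem 5.** *Suppose that $\Delta<2\sigma$, and let $\omega=\omega(\Omega,S)\in(0,1)$. For every fixed $d$,*
$$
\mathcal E(n,d)=n^{-\omega/2+o(1)}.
$$
*The lower bound is uniform in $d$ and uses mixtures with $k=O(\log n)$. If $\tau>0$ and $d\ge C\log n$, it also holds over mixtures whose components are linearly independent.*

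More precisely, for each $\omega'>\omega$ we prove the lower bound $cn^{-\omega'/2}$ using $k\le C\log n$ components, where $c$ and $C$ depend on $\omega'$. The lower bound is in Appendix B.2 and the upper bound is in Appendix C.

**Remarks:** A Brownian path that reaches $S$ inside $\Omega$ must cross the neck, which shrinks to a point as $\Delta\uparrow2\sigma$. Hence $\omega\to1$. Since the classes (1) are nested, the error at $\Delta=2\sigma$ is $n^{-1/2+o(1)}$.

### 3.3 Subspace Clustering

**The model:** Component $i$ is $\mathcal N(0,P_i+\sigma^2I_d)$, where $P_i$ is the orthogonal projection onto an $m$-dimensional subspace $U_i$. We fix $d\ge2m$. We also fix $\alpha,\kappa,\rho\in(0,1)$ and $0<w_0\le1-\kappa^2$, and assume that
$$
\alpha_1\ge\alpha,\qquad\|P_1v\|^2\ge w_0,\qquad\|P_iv\|^2\le\rho\|P_1v\|^2,\qquad\|P_1P_i\|\le\kappa\quad(i\ne1).\tag{8}
$$
The affinity $\|P_1P_i\|$ is the cosine of the smallest angle between $U_1$ and $U_i$. There may be any finite number of unwanted subspaces, and they may intersect one another. Let $\mathcal E_{\rm sub}(n)$ be the minimax value of $\mathbb E\|\hat P-P_1\|$ under (8), in operator norm.

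**Theorem 6.** *With constants that may depend on $d$ and $m$:*

1. *If $\kappa<1-2\sigma^2$, then $\mathcal E_{\rm sub}(n)\le C/\sqrt n$.*
2. *If $\kappa>1-2\sigma^2$, then $\mathcal E_{\rm sub}(n)\ge cn^{-\gamma}$ for some $\gamma<1/2$.*

The proof is in Appendix D.

**Remarks:** The first condition says that the unit spheres of $U_1$ and $U_i$ are more than $2\sigma$ apart. So the threshold is geometrically the same as in regression.

### 3.4 Comparison

The results of Ray et al. [2016] apply at every noise level, provided the whole mixture is well conditioned. Theorem 1 needs a margin relative to the noise, but no conditioning at all, so the two sets of hypotheses are not nested.

Theorem 5 shows that one of the two hypotheses is needed. If $\Delta<2\sigma$ and $\tau>0$, no estimator achieves $\operatorname{poly}(d,k)/\sqrt n$, even over linearly independent mixtures. Our hard instances have $\langle\mu_1,v\rangle\ge0>\langle\mu_i,v\rangle$, so they satisfy the multiplicative condition of Ray et al. for every $\delta>0$.

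For subspaces, Ray et al. require independent subspaces and $\rho<1/3$. They obtain such a $v$ from labelled samples when $\kappa<1/\sqrt3$. Theorem 6 allows any $\rho<1$ and any dependence among the subspaces when $\kappa<1-2\sigma^2$. Above that affinity, no fixed $\rho>0$ is small enough to restore the parametric rate.

## 4 Conclusion and Discussion

In mixed regression and subspace clustering, one component can be estimated at the parametric rate regardless of how many others there are. The separation needed is twice the noise level. In regression, a larger and equally sharp margin makes the cost linear in the dimension.

We have not decided whether the bounds of Theorems 1 and 6 hold exactly at their thresholds. For subspaces, the exact exponent beyond the threshold and the optimal dependence on $d$ remain open. Our upper bounds take the fixed parameters, including $\sigma$, as known.

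## Appendix A. Finite-sample Analysis of the Filter Method

**Lemma 7.** *Suppose that $\mathbb E(|g|+\|\nabla g\|)^p\le C$ for a fixed $p>2$, that $a\ge c$, and that $\|b/a\|\le C$. Outside an event of probability $C/n$, we have $\|\hat b/\hat a-b/a\|\le T$ for a random variable $T$ with $\mathbb ET^2\le Cd/n$.*

*Proof.* By Chebyshev's inequality, $\hat a\ge a/2$ outside an event of probability $C/n$. When $\hat a\ge a/2$, the error is at most $T=(2/a)\|\hat b-\hat a\,b/a\|$. The vector in this norm is an average of $n$ independent centred vectors. Hölder's inequality gives $\mathbb E[g^2\|x\|^2]\le Cd$, so each of them has second moment at most $Cd$. ∎

**Lemma 8.** *Fix $\lambda,\eta>0$, and set $\beta^2=\eta/(2+2\lambda^2)$ and $p=2+\eta/2$. Let $Y=\theta X+sZ$, where $s\ge1$ and $|\theta\pm\lambda|\ge(1+\eta)s$ for both signs. Then $\mathbb E(|g_\lambda|+\|\nabla g_\lambda\|)^p\le C(\lambda,\eta)$.*

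*Proof.* By symmetry it suffices to treat $h_\lambda/\varphi(X)$. Put $Y_\lambda=Y-\lambda X$. By (4), this function and its gradient are bounded by
$$
C(1+|X|)\exp\big(X^2/2-Y_\lambda^2/(2\eta)\big).
$$
We have $Z=(Y_\lambda-(\theta-\lambda)X)/s$. The inequality $(r-r')^2\ge (r')^2/(1+\eta)-r^2/\eta$ therefore gives $Z^2\ge(1+\eta)X^2-Y_\lambda^2/\eta$. So the density of $(X,Y_\lambda)$ is at most
$$
\exp\big(-(2+\eta)X^2/2+Y_\lambda^2/(2\eta)\big).
$$
The $p$th moment is thus bounded by the integral of $C(1+|X|)^p\exp(-\eta X^2/4-(p-1)Y_\lambda^2/(2\eta))$, which is finite. ∎

### A.1 The first estimate

With centre $-(R+D)v$, we have $D\le\theta_1\le2R+D$ and $0\le\theta_i\le\theta_1-\Delta$ for $i\ne1$. By (2) and (3), $a\ge\alpha D^q$, and the population value of the ratio is within
$$
\alpha^{-1}(D+\tau)\Big(1-\frac{\Delta}{2R+D}\Big)^q
$$
of $\mu_1$. Given a fixed $\eta>0$, choose $q$ so that this is at most $\eta/2$. All $\theta_i$ and $s_i$ are bounded, so Lemma 7 applies to the polynomial in step 1. Hence
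$$
\Pr(\|\tilde\mu-\mu_1\|>\eta)\le Cd/n.\tag{9}
$$
This holds for every margin $\Delta>0$.

### A.2 Proof of Theorem 1

**Part 1.** Choose $\lambda$ with $1<\lambda<\Delta-\sqrt{1+\tau^2}$. Then choose $\eta>0$ so small that
$$
\lambda-\eta\ge(1+\eta)\sqrt{1+\eta^2},\qquad\Delta-\eta-\lambda\ge(1+\eta)\sqrt{1+(\tau+\eta)^2}.
$$
Take $\beta$ from Lemma 8 and $q$ from Section A.1.

Condition on a value of $\tilde\mu$ within $\eta$ of $\mu_1$. With this centre, $|\theta_1|\le\eta$ and $s_1^2\le1+\eta^2$. For $i\ne1$, we have $\theta_i\le-\Delta+\eta$ and $s_i^2\le1+(\tau+\eta)^2$. Thus Lemma 8 applies to every component.

By Lemma 2, $w_1\ge c$ and all other weights are zero. So $a\ge c$ and $\tilde\mu+b/a=\mu_1$. The final projection does not increase the error, and it caps the error at $2R$. Lemma 7 and (9) give
$$
\mathbb E\|\hat\mu-\mu_1\|\le\min\{2R,\ C\sqrt{d/n}+Cd/n\}\le C'\sqrt{d/n}.
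$$
Each sample is processed in $O(d)$ operations.

**Part 2.** Choose $r\in(0,1)$ with $\Delta>1+\sqrt{1+r^2\tau^2}$. Keep each sample with probability $\exp(-(r^{-2}-1)\|\Pi x\|^2/2)$. The number $N$ of retained samples is $\operatorname{Bin}(n,r^{d-1})$.

In a retained sample, $x'=vv^Tx+r^{-1}\Pi x$ is standard normal and is independent of the label and the noise. Moreover $y=\langle x',\mu_i'\rangle+\xi$, where $\mu_i'=vv^T\mu_i+r\Pi\mu_i$. These vectors satisfy (1) with $r\tau$ in place of $\tau$.

Apply part 1 and undo the linear map. Given $N$, the expected error is at most $Cr^{-1}\sqrt{d/(N+1)}$. Since $\mathbb E(N+1)^{-1}\le1/(nr^{d-1})$, the claim follows. ∎

## Appendix B. Lower Bounds for Mixed Regression

Let $X=\langle x,v\rangle$, $Y=y$ and $p_z(X,Y)=\varphi(X)\varphi(Y-zX)$. The component with parameter $\theta v$ has density $p_\theta$ times the standard normal density of $\Pi x$. We write $u=Y/X$.

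### B.1 Proof of Theorem 4

Choose a small $\eta>0$ such that $s=\sqrt{1+(1-\eta)^2\tau^2}$ satisfies $\Delta<1+s$. Fix $\Delta'$ with $\Delta<\Delta'<\min\{D,1+s\}$. Put
$$
I=[-\Delta',-\Delta],\qquad f=p_0+\varphi(X)\varphi_s(Y+\Delta'X).
$$

**Step 1: condition (5).** For real $\theta\in[-\Delta',0]$,
$$
p_\theta^2/f\le C\exp\Big(-\tfrac12X^2\big[1+2(u-\theta)^2-\min\{u^2,(u+\Delta')^2/s^2\}\big]\Big).
$$
If $u\in[-\Delta',0]$, the minimum is at most $(\Delta'/(1+s))^2<1$. Otherwise it is at most $(u-\theta)^2$. So the bracket is at least $c(1+u^2)$.

Replacing $\theta$ by a nearby complex $z$ changes the real part of the bracket by at most $C|z-\theta|(1+|u|)$. Therefore $|p_z|^2/f\le Ce^{-c(X^2+Y^2)}$ on a connected neighbourhood $W$ of $[-\Delta',0]$. Lemma 3 applies with some $\omega'<1$ that does not depend on $d$.

**Step 2: the background.** We may assume $d\ge2$. Let $p_*$ be the density of $(x,y)$ when the regression vector is $-\Delta'v+\zeta$, with
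$$
\zeta\sim\mathcal N\big(0,\ (1-\eta)\tau^2\,\Pi/(d-1)\big).
$$
Given $x$, the response is normal with mean $-\Delta'X$ and variance $1+(1-\eta)\tau^2\|\Pi x\|^2/(d-1)$.

The event $E=\{1-\eta\le\|\Pi x\|^2/(d-1)\le2\}$ has probability at least $1-Ce^{-cd}$. On $E$ the variance lies in $[s^2,1+2\tau^2]$, so the conditional density is at least $c\,\varphi_s(Y+\Delta'X)$.

Form the hypotheses (6), as densities of $(x,y)$, with this background. On $E$, $f_0$ is at least $cf$ times the density of $\Pi x$. Hence
$$
\mathsf H^2\le\int_E(f_1-f_0)^2/f_0+2\Pr(E^c)\le C\epsilon^2+Ce^{-cd}.\tag{10}
$$

**Step 3: finite mixtures.** We have $\Pr(\|\zeta\|>\tau)\le Ce^{-cd}$. Condition $\zeta$ on $\|\zeta\|\le\tau$, and then discretize it finely within that ball. The density of a component is $L^1$-continuous in its parameter, so this changes $p_*$ by at most $Ce^{-cd}$ in $L^1$. Squared Hellinger distance is at most $L^1$ distance, so (10) persists with a larger $C$.

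Both mixtures now satisfy (1), provided $t\le\min\{R,D-\Delta'\}$. If $n\le ce^{cd}$ and $\epsilon=c/\sqrt n$ for a small $c$, then $\mathsf H^2\le1/(4n)$. This proves the lower bound with $\gamma=\omega'/2$. For the last assertion, take $n=\lfloor ce^{cd}\rfloor$ and compare with part 2 of Theorem 1. ∎

### B.2 The lower bound in Theorem 5

For bounded $z$ and bounded sets, the bracket in (7) is $u^2+O(1+|u|)$. Its minimum is therefore attained in a fixed bounded interval. It follows that
$$
\Lambda_{K'}\to\Lambda_K\ \text{ locally uniformly as }K'\to K\text{ in Hausdorff distance}.\tag{11}
$$

Fix $\omega'\in(\omega,1)$. Let $W=\{\Lambda_K>\delta\}$ and $I=[-D+\eta,-\Delta-\eta]$. For small $\delta$, the set $W$ is connected and contains $[-D,0]$.

Consider a Brownian path that hits $S$ before leaving $\Omega$. Until that time it stays in a compact subset of $\Omega$, and almost surely it does not hit an endpoint of $S$. Hence $\omega(W,I)<\omega'$ for all sufficiently small $\delta$ and $\eta$.

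Let $p_*$ be the uniform mixture of the $p_\theta$ over a finite $\eta$-net of $I$. Let $K'$ consist of this net and $0$. By (11), we can decrease $\eta$ so that $\Lambda_{K'}\ge\delta/2$ on $W$. With $f=p_0+p_*$,
$$
|p_z|^2/f\le C\exp\Big(-\tfrac12X^2\big[1+2\operatorname{Re}\big((u-z)^2\big)-\operatorname{dist}(u,K')^2\big]\Big).
$$
For $z\in W$, the bracket is at least $\delta/2$ and equals $u^2+O(1+|u|)$. It is therefore at least $c(1+u^2)$, and (5) holds.

The mixtures (6) have $O(\log n)$ components, and they satisfy (1) when $t<\min\{\eta,R\}$. They give $\mathcal E(n,d)\ge cn^{-\omega'/2}$, with $c$ independent of $d$.

If $\tau>0$, all the constraints on the $\mu_i$ in (1) hold strictly. When $d\ge k$, an arbitrarily small perturbation makes the $\mu_i$ linearly independent and keeps $\langle\mu_1,v\rangle\ge0$. Its effect on the Hellinger distance, and on the distance between the targets, is arbitrarily small. ∎

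## Appendix C. The Upper Bound in Theorem 5

Constants in this appendix may depend on $d$. We first estimate the Cauchy kernel without bias. We then integrate it against a holomorphic function that nearly isolates the target. Let $\mathbb E_\theta$ refer to the model $Y=\theta X+Z$.

**Lemma 9.** *Let $K'\subset\mathbb R$ and $\Gamma\subset\mathbb C$ be compact, with $\Lambda_{K'}<0$ on $\Gamma$. There are jointly measurable functions $g^z(X,Y)$ such that, for all $z\in\Gamma$ and $\theta\in K'$,*
$$
\mathbb E_\theta\, g^z=\frac1{z-\theta},\qquad\mathbb E_\theta|g^z|^2\le C.
$$

*Proof.* By compactness, it suffices to treat $z$ near a single point of $\Gamma$. By (7), there are an open bounded interval $T$ and a constant $c>0$ such that
$$
1+2\operatorname{Re}\big((u-z)^2\big)\le(u-\theta)^2-c\tag{12}
$$
for all such $z$, all $u\in T$ and all $\theta\in K'$. Choose a smooth $\chi$, compactly supported in $T$, with $\int\chi=1$. For $X\ge1$, define
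$$
\ell=\chi(Y/X)\,e^{(Y-zX)^2/2},\qquad \tilde g^z=\frac{2\pi e^{X^2/2}}{X}\big[\partial_Y\ell+(Y-zX)\ell\big].
$$
Set $\tilde g^z=0$ for $X<1$. Writing $Y=uX$, we have $|\tilde g^z|\le C\exp\{\frac12X^2(1+\operatorname{Re}((u-z)^2))\}$. Thus (12) gives
$$
\mathbb E_\theta|\tilde g^z|^2\le C\int_1^\infty Xe^{-cX^2/2}\,dX\le C.
$$

Put $\Xi=(u-\theta)^2-(u-z)^2=(z-\theta)(2u-\theta-z)$. By (12), $\operatorname{Re}\Xi\ge1/2$. Integrating by parts in $Y$ and substituting $Y=uX$, we obtain
$$
\mathbb E_\theta\,\tilde g^z=\int\chi(u)(2u-\theta-z)\int_1^\infty Xe^{-X^2\Xi/2}\,dX\,du=\frac1{z-\theta}\int\chi(u)e^{-\Xi/2}\,du.
$$
The bias that remains to be corrected is
$$
\frac1{z-\theta}-\mathbb E_\theta\,\tilde g^z=\int\chi(u)\,\frac{1-e^{-\Xi/2}}{z-\theta}\,du=\sum_{j\ge0}c_j(z)\theta^j.
$$
This function is entire in $(z,\theta)$. So $c_j(z)$ decays faster than every geometric sequence, locally uniformly in $z$.

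Gaussian hypercontractivity gives $\|H_j(X)\|_4\le3^{j/2}\sqrt{j!}$. Also $\|Y^j\|_4\le C^j\sqrt{j!}$ for $\theta\in K'$. Hence $\|H_j(X)Y^j/j!\|_2\le C^j$. By (3), the function
$$
g^z=\tilde g^z+\sum_jc_j(z)H_j(X)Y^j/j!
$$
has both required properties. ∎

Write $S_\eta$ and $K_\eta$ for the closed $\eta$-neighbourhoods of $S$ and $K$ in $\mathbb R$.

**Lemma 10.** *Fix $0<\delta<\omega/3$, and put $\epsilon=n^{-(\omega-3\delta)/2}$. There are $\eta>0$ and a smooth Jordan curve $\Gamma$ surrounding $K_\eta$, both independent of $n$, with $\Lambda_{K_\eta}<0$ on $\Gamma$. For each $n\ge2$ there is also a function $\psi$, holomorphic on and inside $\Gamma$, with*
$$
|\psi-1|\le C\epsilon\ \text{ on }[-\eta,\eta],\qquad|\psi|\le C\epsilon\ \text{ on }S_\eta,\qquad|\psi|\le C\epsilon\sqrt n\ \text{ on }\Gamma.
$$

*Proof.* **Step 1: a larger domain.** Each point of $\partial\Omega$ is the tip of an open vertical ray lying outside $\overline\Omega$. Brownian motion started at the tip of a ray hits the ray immediately. So the exit times from $\Omega$ and $\overline\Omega$ agree almost surely. Taking Jordan domains that decrease to $\overline\Omega$, we find one, $W\supset\overline\Omega$, with $\omega(W,S)>\omega-\delta$.

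Map $W\setminus S$ conformally by $F$ onto an annulus $\{1<|w|<e^L\}$, with $S$ corresponding to the inner circle. Then $L^{-1}\log|F(z)|$ is the probability of leaving $W$ before hitting $S$, starting from $z$. Hence $|F|\ge e^{L(\omega-\delta)}$ on some disc $\{|z|\le r\}\subset W\setminus S$.

Let $\Gamma_0=\{|F|=e^{L\delta}\}$. This curve surrounds $S$, and the disc lies outside it. Let $\Gamma$ be a level curve of $|F|$ so close to $\partial W$ that it surrounds both $\Gamma_0$ and $\overline\Omega$. Then $\Lambda_K<0$ on $\Gamma$.

**Step 2: a function on $W\setminus S$.** Let $B=\max\{2r,\sup_W|z|\}$, and define $\vartheta>0$ by $(B/r)^\vartheta=e^{L\delta}$. Choose $\eta\le r/2$ so small that:

- $(\eta/r)^\vartheta\le e^{-2L}$;
- $S_\eta$ lies strictly inside $\Gamma_0$;
- $\Lambda_{K_\eta}<0$ on $\Gamma$, which is possible by (11).

Put $N=\lceil(\log n)/(2L)\rceil$, so that $e^{NL}\asymp\sqrt n$. Let $T$ consist of the first $\lceil\vartheta N\rceil$ terms of the Taylor series of $F^{-N}$ at $0$. The $j$th Taylor coefficient is at most $e^{-NL(\omega-\delta)}r^{-j}$ in modulus. Therefore $|T|\le Ce^{-NL(\omega-2\delta)}$ on $W$.

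The function $Q=F^NT$ consequently satisfies $|Q|\le C\epsilon$ on $\Gamma_0$, and $|Q|\le C\epsilon\sqrt n$ on $W\setminus S$. For $|z|\le\eta$,
$$
|Q-1|=|F|^N\,|T-F^{-N}|\le2e^{NL}(\eta/r)^{\vartheta N}\le2e^{-NL}\le C\epsilon.
$$

**Step 3: extension across $S$.** Let $Q_0(z)=\frac1{2\pi i}\oint_{\Gamma_0}\frac{Q(w)}{w-z}\,dw$. Define $\psi=Q_0$ inside $\Gamma_0$ and $\psi=Q+Q_0$ outside it. Deforming the contour outwards shows that these pieces form one holomorphic function on $W$. The sets $K_\eta$ and $\Gamma$ are at positive distance from $\Gamma_0$, so $|Q_0|\le C\epsilon$ on both. The three bounds follow. ∎

### C.1 The estimator

Use half of the samples to compute $\tilde\mu$. By (9), $\|\tilde\mu-\mu_1\|\le\eta/2$ outside an event of probability $C/n$. Condition on such a value.

For each remaining sample, let $u=x/\|x\|$. Independently draw a standard normal $\xi'$, and the first coordinate $w$ of a uniform unit vector in $\mathbb R^d$. Put
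$$
X=w\|x\|,\qquad Y=w\,(y-\langle x,\tilde\mu\rangle)+\sqrt{1-w^2}\,\xi'.
$$
In component $i$ we then have $Y=\langle\mu_i-\tilde\mu,u\rangle X+Z$. Here $u$, $X$ and $Z$ are independent, and $X$ and $Z$ are standard normal.

Let $E$ be the event $\|u-v\|\le\eta/(2D+2\tau)$. On $E$, the slope $\langle\mu_i-\tilde\mu,u\rangle$ lies in $[-\eta,\eta]$ for $i=1$, and in $S_\eta$ otherwise.

Apply Lemma 9 with $K'=K_\eta$. For $j=0,1$, define
$$
g^{(j)}=\operatorname{Re}\frac1{2\pi i}\oint_\Gamma z^j\psi(z)\,g^z\,dz.
$$
For $\theta\in K_\eta$, Cauchy's formula gives $\mathbb E_\theta\,g^{(j)}=\theta^j\operatorname{Re}\psi(\theta)$. Minkowski's inequality gives $\mathbb E_\theta(g^{(j)})^2\le C\epsilon^2n$.

The matrix $\Sigma=\mathbb E[\mathbf 1_Euu^T]$ is known and positive definite. Let $\hat a$ and $\hat b$ be the sample averages of $\mathbf 1_Eg^{(0)}/\Pr(E)$ and $\mathbf 1_Eg^{(1)}\Sigma^{-1}u$. By Lemma 10, they estimate $\alpha_1$ and $\alpha_1(\mu_1-\tilde\mu)$ with bias at most $C\epsilon$ and variance at most $C\epsilon^2$.

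In particular, $\hat a\ge\alpha/2$ outside an event of probability $C\epsilon^2$. The projection of $\tilde\mu+\hat b/\hat a$ onto the ball of radius $R$ therefore has expected error at most $C\epsilon$. Since $\delta$ was arbitrary, this completes the proof of Theorem 5. ∎

## Appendix D. Subspace Clustering Proofs

Let $\Theta=\arccos\kappa\in(0,\pi/2)$, so that $\sin^2(\Theta/2)=(1-\kappa)/2$. The two cases of Theorem 6 are $\sin(\Theta/2)>\sigma$ and $\sin(\Theta/2)<\sigma$.

**Lemma 11.** *For every fixed $\eta>0$, there is an estimator $\tilde P$, taking values in the rank-$m$ projections, with $\Pr(\|\tilde P-P_1\|>\eta)\le C/n$.*

*Proof.* Write a sample as $x=z+\xi$, with $z\sim\mathcal N(0,P_i)$. Let $e_i=P_iv/\|P_iv\|$, or $0$ if $P_iv=0$. Decomposing $z$ along $e_i$ gives, for $q\ge1$,
$$
B_q:=\frac{\mathbb E[\langle z,v\rangle^{2q}zz^T]}{(2q-1)!!}=\sum_i\alpha_i\|P_iv\|^{2q}\,(P_i+2q\,e_ie_i^T).
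$$
The case $q=1$ is the matrix used by Ray et al. [2016].

Divide by $\alpha_1\|P_1v\|^{2q}\ge\alpha w_0^q$. The first term then has range $U_1$, and its nonzero eigenvalues are at least one. The other terms have total norm at most $(2q+1)\rho^q/\alpha$, which is as small as we wish for a large fixed $q$.

For any polynomial $Q$, the polynomial $(e^{-\sigma^2\nabla^2/2}Q)(x)$ has conditional mean $Q(z)$ given $z$. So $B_q$ can be estimated with mean squared error $C/n$. Let $\tilde P$ project onto the top $m$ eigenvectors of the estimate. The claim follows from the Davis–Kahan theorem and Chebyshev's inequality. ∎

From now on, divide each sample by $\sigma\sqrt{1+\sigma^2}$. The component with projection $P$ then has density
$$
c_0\,e^{-\sigma^2\|x\|^2/2}\,\phi_P(x),\qquad\phi_P(x)=e^{-\|(I-P)x\|^2/2},\tag{13}
$$
where $c_0$ does not depend on $P$. Define the operator $\mathcal L\Psi=\nabla^2\Psi-x\cdot\nabla\Psi-m\Psi$.

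**Lemma 12.** *Let $\Psi$ be smooth. Suppose that, uniformly as $\|x\|\to\infty$,*
$$
\Psi(x)=\|x\|^{-m}\big(\psi(x/\|x\|)+o(1)\big),\qquad\|\nabla\Psi(x)\|=O(\|x\|^{-m-1}),
$$
*where $\psi$ is continuous. If $\phi_P\,\mathcal L\Psi$ is integrable, its integral is $-c_1$ times the average of $\psi$ over the unit sphere of the range of $P$. Here $c_1>0$ depends only on $d$ and $m$.*

*Proof.* Direct differentiation gives $\nabla^2\phi_P+x\cdot\nabla\phi_P+(d-m)\phi_P=0$. Hence
$$
\phi_P\,\mathcal L\Psi=\operatorname{div}\big(\phi_P\nabla\Psi-\Psi\nabla\phi_P-x\,\phi_P\Psi\big).
$$
The integral over the ball of radius $r$ therefore equals
$$
\int_{\|x\|=r}\phi_P\,\big(\partial_r\Psi-\Psi\|Px\|^2/r\big)\,dS.
$$

Consider the measure $r^{1-m}\phi_P\,dS$ on this sphere. Under it the direction of $Px$ is uniform. The variable $s=\|(I-P)x\|$ has density equal to a constant, depending only on $d$ and $m$, times
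$$
(1-s^2/r^2)^{(m-2)/2}\,s^{d-m-1}e^{-s^2/2},\qquad 0<s<r.
$$
So the image of this measure under $x\mapsto x/r$ converges to $c_1$ times the uniform law on the unit sphere of the range of $P$. In the boundary integral, the term with $\partial_r\Psi$ is $O(r^{-2})$, and the other term converges to the stated value. ∎

### D.1 Proof of Theorem 6, part 1

**Step 1: solutions of $\mathcal L\Psi=0$.** Let $h$ be a homogeneous harmonic polynomial of degree $j$. Put $a=(m+j)/2$ and $b=d/2+j$. Tricomi's function
$$
F(t)=\frac1{\Gamma(a)}\int_0^\infty e^{-ts}s^{a-1}(1+s)^{b-a-1}\,ds
$$
solves $tF''+(b-t)F'-aF=0$ for $t>0$. As $t\to\infty$, it satisfies $F(t)\sim t^{-a}$ and $F'(t)=O(t^{-a-1})$.

Set $\Psi_h(x)=2^{-a}h(x)F(\|x\|^2/2)$. With $t=\|x\|^2/2$,
$$
\mathcal L\Psi_h=2^{1-a}\,h\,\big(tF''+(b-t)F'-aF\big)=0\qquad(x\ne0).
$$
Moreover, $\Psi_h$ has the asymptotics required in Lemma 12, with $\psi=h$.

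**Step 2: cutting off.** Choose $\eta\in(0,\Theta/6)$ with $\sin(\Theta/2-3\eta)>\sigma$. Compute $\tilde P$ from half of the samples, and condition on $\|\tilde P-P_1\|\le\eta$. The unit spheres of $U_1$ and of the range of $\tilde P$ are then within angle $2\eta$ of each other, in Hausdorff distance.

For a unit vector $u$, let $\chi(u)$ be a fixed smooth function of the angle between $u$ and the range of $\tilde P$. Take it to be $1$ for angles below $\Theta/2-\eta$, and $0$ for angles above $\Theta/2+\eta$. Then $\chi=1$ on $U_1$ and $\chi=0$ on every other $U_i$. By the triangle inequality, each direction in the transition zone makes an angle of at least $\Theta/2-3\eta$ with *every* $U_i$, including $U_1$.

Let $\zeta$ be a smooth function that vanishes near $0$ and equals $1$ on $[1,\infty)$. Define
$$
g_h=e^{\sigma^2\|x\|^2/2}\,\mathcal L\big[\zeta(\|x\|)\,\chi(x/\|x\|)\,\Psi_h(x)\big].
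$$
The factor $\mathcal L[\cdots]$ is bounded. Outside the unit ball it vanishes, except in the transition zone. By (13), for every component $i$,
$$
\mathbb E_i\,g_h^2\le C+C\int\exp\Big(-\tfrac12\big(\sin^2(\Theta/2-3\eta)-\sigma^2\big)\|x\|^2\Big)\,dx\le C.
$$

**Step 3: the estimator.** By Lemma 12, $\mathbb E\,g_h$ equals $-c_0c_1\alpha_1$ times the average of $h$ over the unit sphere of $U_1$. For $h=1$ that average is $1$. As $h$ ranges over the entries of $xx^T-\|x\|^2I/d$, the averages are the entries of $P_1/m-I/d$.

Estimate these expectations from the second half of the samples, take ratios, and solve for $P_1$. Return the nearest rank-$m$ projection, which at most doubles the error and keeps it bounded. The denominator is at least $c_0c_1\alpha/2$ in absolute value, outside an event of probability $C/n$. Together with Lemma 11, this gives expected error at most $C/\sqrt n$. ∎

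### D.2 Proof of Theorem 6, part 2

Write $x=(x',x'',x''')\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{d-2m}$. Let $P(\theta)$ be the projection onto $\{(e\cos\theta,\ e\sin\theta,\ 0):e\in\mathbb R^m\}$. Then
$$
\|P(\theta)P(\theta')\|=|\cos(\theta-\theta')|,\qquad\|P(\theta)-P(\theta')\|=|\sin(\theta-\theta')|.
$$
By (13), the corresponding density is $p_\theta=c_0e^{-q_\theta/2}$, where
$$
q_\theta(x)=\sigma^2\|x\|^2+\sum_{j=1}^m(x_j'\sin\theta-x_j''\cos\theta)^2+\|x'''\|^2.
$$
This expression is entire in $\theta$.

Choose $\eta>0$ with $\eta^2\le\rho w_0$, and so small that $\Theta'=\Theta+2\eta$ satisfies $\Theta'<\pi/2$ and $\sin(\Theta'/2)<\sigma$. Put $I=[\Theta+\eta,\Theta']$ and $p_*=p_{\Theta'}$.

**Step 1: condition (5).** Fix $x$. Diagonalizing the Gram matrix of $x'$ and $x''$ gives, for real $\theta$,
$$
q_\theta=\sigma^2\|x\|^2+A+B\sin^2(\theta-\theta_0),
$$
where $A\ge0$, $0\le B\le\|x\|^2$ and $\theta_0$ depend only on $x$.

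Let $\theta\in[0,\Theta']$ and $M=\min\{\sin^2\theta_0,\ \sin^2(\Theta'-\theta_0)\}$. If $\theta_0\in[0,\Theta']$ modulo $\pi$, then $M\le\sin^2(\Theta'/2)$. Otherwise the point of $[0,\Theta']$ nearest to $\theta_0$ modulo $\pi$ is an endpoint, so $M\le\sin^2(\theta-\theta_0)$. In both cases,
$$
2q_\theta-\min\{q_0,q_{\Theta'}\}\ge\big(\sigma^2-\sin^2(\Theta'/2)\big)\|x\|^2.
$$
For complex $z$ near $\theta$, we have $|q_z-q_\theta|\le C|z-\theta|\,\|x\|^2$. Hence $|p_z|^2/(p_0+p_*)\le Ce^{-c\|x\|^2}$ on a connected neighbourhood $W$ of $[0,\Theta']$. Lemma 3 applies with some $\omega'<1$.

**Step 2: admissibility.** By rotation invariance we may take $v=(e_1\sin\Theta',\ -e_1\cos\Theta',\ 0)$, where $e_1$ is the first coordinate vector. Then $\|P(\theta)v\|^2=\sin^2(\Theta'-\theta)$.

For a target angle in $[0,\eta]$, this quantity is at least $\sin^2\Theta=1-\kappa^2\ge w_0$. For $\theta\in I$, it is at most $\eta^2\le\rho w_0$. The angle between the target and each unwanted subspace lies in $[\Theta,\pi/2)$.

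Thus both mixtures in (6) satisfy (8) when $t\le\eta$. Their targets are at distance $\sin t$, and we may take $t=cn^{-\omega'/2}$. This proves the claim with $\gamma=\omega'/2<1/2$. ∎
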